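# Sharp Convergence Rates of SGD to the Gradient Flow for Matching Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Many training losses are minima of smooth functions: a prediction is first matched to the data, and the cost of the best matching is then differentiated. Examples include permutation-invariant training, winner-takes-all learning, $k$-means and Optimal Transport losses. These losses are in general neither smooth nor weakly convex, and their gradient flows branch. Fixed-step Stochastic Gradient Descent (SGD) is known to approach the set of flow trajectories as the step $\alpha$ decreases, but to our knowledge no rate is available. We prove that, from almost every initialisation, the flow satisfies the same stability inequality as for a smooth loss. This gives the optimal errors $\mathcal O(\alpha)$ for gradient descent and $\mathcal O(\sqrt\alpha)$ for SGD, and leads to a central limit theorem. The same rates hold in expectation over a random initialisation, with an explicit constant. No assumption is made on the number of matchings or on the geometry of their ties. Finally, we show that the constant must grow exponentially with the dimension.

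## 1 Introduction

### 1.1 Matching Losses in Machine Learning

When the outputs of a model have no prescribed correspondence with the data, it is natural to select the correspondence of lowest cost. The loss of a parameter $u\in\mathbb R^d$ on a sample $z$ is then

$$f(u,z)=\min_{\pi\in\Pi}\ \ell(u,z,\pi), \tag{1}$$

where $\ell$ is smooth in $u$ and $\Pi$ may be infinite. We call (1) a *matching loss*. The variable $\pi$ is a permutation in permutation-invariant training (Yu et al., 2017), a choice of head in winner-takes-all learning (Lee et al., 2016), and a choice of centre in $k$-means (Bottou and Bengio, 1995). It is a transport plan for minibatch Wasserstein losses (Fatras et al., 2021) and Sliced Wasserstein losses (Deshpande et al., 2018). Training consists in drawing $z$, finding an optimal $\pi$, and taking a gradient step on $\ell(\cdot,z,\pi)$.

### 1.2 The Gradient Flow as a Model of Training

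Theoretical studies often replace SGD by the gradient flow of the population loss $F=\mathbb E_z f(\cdot,z)$. For smooth losses, Grönwall's lemma justifies this replacement. On bounded time intervals the error is $\mathcal O(\alpha)$ without noise and $\mathcal O(\sqrt\alpha)$ with noise, and the fluctuations are asymptotically Gaussian (see Kushner and Yin, 2003, and Li et al., 2019, for diffusion approximations).

For matching losses this argument fails. The gradient jumps where two matchings are tied, and the jump drives nearby trajectories apart. Already for $F(u)=-|u|$, the flow from $0$ is not unique. In higher dimension, a trajectory may cross infinitely many ties, and a nearly tangent crossing amplifies earlier errors by an arbitrarily large factor. The question that we settle is whether SGD on such losses nevertheless follows the flow at a quantitative rate, and if so, at which rate and with which fluctuations.

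### 1.3 Related Works

The differential inclusion method (Benaïm et al., 2005; Davis et al., 2020) gives asymptotic guarantees for non-smooth SGD. For fixed steps, Bianchi et al. (2022) prove convergence in probability to the *set* of sub-gradient flow solutions, without a rate. They use the fact that SGD preserves absolutely continuous laws. Tanguy (2023, Proposition 4) verifies this property for Sliced Wasserstein networks by inverting small SGD steps on their smooth pieces, and our Proposition 4 is a global form of that argument.

Rates of approximation are known under a one-sided Lipschitz condition (Gast and Gaujal, 2012). For gradients, this condition means weak convexity, whereas matching losses satisfy the opposite inequality. The recent rates of Chzhen and Schechtman (2026) for semi-algebraic losses concern optimisation guarantees rather than the distance to a flow trajectory.

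Almost-everywhere uniqueness of our flows is known. It goes back to Cellina (1995) for monotone inclusions. The corresponding transport theory was developed by Bouchut et al. (2005) and by Lions and Seeger (2024), who obtain the forward flow by inverting the Lipschitz backward flow and prove its stability. Qualitative convergence of SGD can be deduced from this uniqueness and from Bianchi et al. (2022), and we do not claim it as new. To our knowledge, these works provide no rate for the forward flow. The estimates of Crippa and De Lellis (2008) are logarithmic and require Sobolev fields, which excludes jumps. For fields of bounded variation, Ambrosio (2004) proves qualitative stability, and Bianchini and De Nitti (2022) prove differentiability of the flow in measure.

### 1.4 Contributions

**Optimal Rates from Almost Every Initialisation.** Theorem 1 shows that the conclusion of Grönwall's lemma holds at almost every initial point. The statement is deterministic and covers all perturbations at once. It yields the rate $\alpha+s\sqrt\alpha$ for SGD with noise level $s$, with or without momentum.

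**An Explicit Bound from a Random Initialisation.** Theorem 2 gives the same rate in expectation, without logarithmic loss and uniformly over our class of losses. It bounds the probability of a macroscopic deviation by $\mathcal O(\sqrt\alpha)$, which is also optimal.

**Gaussian Fluctuations.** Theorem 3 is a central limit theorem around the flow. Its covariance accounts for the changes of matching, which the almost-everywhere Hessian does not detect.

**The Cost of the Dimension.** When the product of curvature and horizon is bounded and the other parameters are polynomial in $d$, Theorems 2 and 4 show that the worst-case step needed to follow the flow is $d^{-\Theta(d)}$. For smooth losses, an inverse polynomial step is enough.

The results apply to networks with smooth activations (Appendix D). They do not cover ReLU activations.

## 2 Stochastic Gradient Descent with a Matching Loss

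A function $h$ is *$L$-semi-concave* if $h-\frac L2\|\cdot\|^2$ is concave. Its super-differential $\partial h(u)$ is the set of vectors $p$ such that

$$\forall v\in\mathbb R^d,\quad h(v)\le h(u)+\langle p,v-u\rangle+\tfrac L2\|v-u\|^2. \tag{2}$$

This set coincides with the Clarke differential. Adding two such inequalities gives

$$\forall p\in\partial h(u),\ \forall q\in\partial h(v),\quad \langle p-q,u-v\rangle\le L\|u-v\|^2. \tag{3}$$

If each $\ell(\cdot,z,\pi)$ has an $L$-Lipschitz gradient, then (1) is $L$-semi-concave, and the gradient of any optimal branch belongs to $\partial f(u,z)$. This is the only feature of (1) that we use. Notations are listed in Appendix A, and the classical results that we need are stated in Appendix C.

**Assumption 1.** The loss $f$ is measurable, $f(0,\cdot)$ is integrable for the data law $\zeta$, and every $f(\cdot,z)$ is $G$-Lipschitz and $L$-semi-concave. The map $g$ is a measurable selection $g(u,z)\in\partial f(u,z)$.

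This assumption is in force throughout, and is localised in Appendix D. It implies that $F$ is $G$-Lipschitz and $L$-semi-concave, and that $\bar g(u):=\mathbb E_z\,g(u,z)\in\partial F(u)$. Let $\Sigma(u)$ be the covariance of $g(u,z)$, and let $s^2:=\sup_u\operatorname{tr}\Sigma(u)\le G^2$. Full-batch gradient descent is the case $s=0$.

> **Algorithm 1: SGD on a matching loss**
>
> **Data:** a step $\alpha>0$ and an initial point $u_0$, independent of the samples.
>
> **For** $k=0,1,\dots$: draw $z_{k+1}\sim\zeta$ independently, and set $u_{k+1}=u_k-\alpha g(u_k,z_{k+1})$.

We fix a horizon $T>0$ and write $u^\alpha(t):=u_{\lfloor t/\alpha\rfloor}$. We compare this path with the absolutely continuous solutions of

$$\dot u(t)\in-\partial F(u(t))\quad\text{for almost every }t\in[0,T]. \tag{4}$$

Inequality (3) makes (4) well posed backwards in time. We recall this with a short proof. Balls $B(x,r)$ are closed.

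**Proposition 1.** *For every $y$, the inclusion $\dot v\in\partial F(v)$, $v(0)=y$, has a unique solution $t\mapsto\Psi_t y$. The maps $\Psi_t$ form a semigroup, are $e^{Lt}$-Lipschitz, and satisfy $\|\Psi_ty-y\|\le Gt$. They are onto, and for all $x$ and $r>0$ there is a connected set $\mathcal C$ such that*

$$\Psi_t^{-1}(B(x,r))\subset \mathcal C\subset\Psi_t^{-1}(B(x,2r)).$$

*Proof.* Existence is classical, and uniqueness and the Lipschitz bound follow from (3). Let $F_\varepsilon$ be a mollification of $F$ at scale $\varepsilon$. It is $L$-semi-concave, $|F_\varepsilon-F|\le G\varepsilon$, and the flow $\Psi^\varepsilon_t$ of $\nabla F_\varepsilon$ is a homeomorphism of $\mathbb R^d$. By (2), for $q\in\partial F(w)$,

$$\langle\nabla F_\varepsilon(v)-q,v-w\rangle\le L\|v-w\|^2+2G\varepsilon .$$

Hence $\sup_y\|\Psi_t^\varepsilon y-\Psi_ty\|^2\le4G\varepsilon te^{2Lt}$. For small $\varepsilon$, we may thus take $\mathcal C=(\Psi^\varepsilon_t)^{-1}(B(x,3r/2))$. In particular, the compact sets $\Psi_t^{-1}(B(x,2r))$ are non-empty, and so is their intersection $\Psi_t^{-1}(x)$. ∎

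A curve solves (4) if and only if $u(t)=\Psi_{T-t}u(T)$. A solution from $x$ therefore exists, and it is unique exactly when $\Psi_T^{-1}(x)$ is a single point. In that case we denote it by $\Phi_tx$. By compactness, $x\mapsto\operatorname{diam}\Psi_T^{-1}(x)$ is upper semi-continuous, and $(t,x)\mapsto\Phi_tx$ is continuous on its (Borel) domain. Since $\Psi_t^{-1}(E)=\Psi_{T-t}(\Psi_T^{-1}(E))$ for any set $E$, we also have

$$\forall t\le T,\quad\operatorname{diam}\Psi_t^{-1}(E)\le e^{LT}\operatorname{diam}\Psi_T^{-1}(E). \tag{5}$$

## 3 Convergence Rate from Almost Every Initialisation

We first show that a typical trajectory has two properties: its neighbours separate from it at most linearly, and it spends little time near large jumps of the gradient. The first uses a comparison of diameter and volume that is familiar from quasiconformal analysis (Väisälä, 1971). See also Csörnyei et al. (2010) on the regularity of inverse maps.

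**Proposition 2.** *For almost every $x$, the solution $y_t:=\Phi_tx$ is unique, and there exists $M=M(x)<\infty$ such that for all $r>0$,*

$$\operatorname{diam}\Psi_T^{-1}(B(x,r))\le Mr, \tag{6}$$

$$\int_0^T\operatorname{diam}\partial F\big(B(y_t,r)\big)\,dt\le Mr. \tag{7}$$

*Proof.* The left-hand sides are at most $2r+2GT$ and $2GT$ respectively, so we may assume $r\le1$. The function $\chi:=\frac L2\|\cdot\|^2-F$ is convex, so its distributional Laplacian $\nu$ is a non-negative, locally finite measure. Define

$$m(E):=\operatorname{vol}\big(\Psi_T^{-1}(E)\big)+\int_0^T\nu\big(\Psi_t^{-1}(E)\big)\,dt .$$

The measure $m$ is locally finite, because $\Psi_t$ moves points by at most $GT$. By differentiation of measures, for almost every $x$ there is $C_x<\infty$ such that

$$m(B(x,r))\le C_xr^d\quad\text{for all }r\le3e^{LT}. \tag{8}$$

Fix such an $x$, and let $c_d$ be the volume of the unit ball, with $c_0=1$.

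*Proof of (6).* Let $a\ne b$ belong to $\Psi_T^{-1}(B(x,r))$, and let $\mathcal C$ be given by Proposition 1. The $e^{-LT}r$-neighbourhood of $\mathcal C$ lies in $\Psi_T^{-1}(B(x,3r))$. Every hyperplane orthogonal to $b-a$ that separates $a$ from $b$ meets $\mathcal C$. It therefore meets this neighbourhood in at least a disc of radius $e^{-LT}r$. By Fubini's theorem and (8),

$$\|b-a\|\,c_{d-1}(e^{-LT}r)^{d-1}\le C_x(3r)^d .$$

This proves (6), and uniqueness follows by letting $r\to0$.

*Proof of (7).* Fix $y$, and subtract from $\chi$ a supporting affine function at $y$. We obtain a convex $\tilde\chi\ge0$ with $\tilde\chi(y)=0$ and Laplacian $\nu$. If $p\ne0$ is a sub-gradient of $\tilde\chi$ at $w\in B(y,r)$, then convexity and Jensen's inequality give

$$r\|p\|\le\tilde\chi\Big(w+r\frac p{\|p\|}\Big)\le\frac1{c_dr^d}\int_{B(y,3r)}\tilde\chi .$$

Moreover, $\tilde\chi(w)\le\langle\nabla\tilde\chi(w),w-y\rangle$ almost everywhere. With $\psi(w):=\frac12(9r^2-\|w-y\|^2)_+$, this yields

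$$\int_{B(y,3r)}\tilde\chi\le-\int\langle\nabla\tilde\chi,\nabla\psi\rangle=\int\psi\,d\nu\le\tfrac92r^2\,\nu(B(y,3r)).$$

Returning to $F$, we obtain

$$\operatorname{diam}\partial F(B(y,r))\le2Lr+\frac{9r}{c_dr^d}\,\nu(B(y,3r)).$$

Take $y=y_t$ and integrate in $t$. Since $B(y_t,3r)\subset\Psi_t^{-1}(B(x,3e^{LT}r))$, inequality (8) gives (7). ∎

Next, we compare two curves that end at the same point. This is a time-reversed form of a standard inequality for Skorokhod problems (Tanaka, 1979; Cépa, 1998).

**Proposition 3.** *Let $v,w$ be Lipschitz curves on $[0,T]$ with $v(T)=w(T)$. Suppose that for almost every $t$ there are points $a,b$ such that*

$$-\dot v(t)\in\partial F(a),\qquad-\dot w(t)\in\partial F(b),\qquad\|(a-b)-(v(t)-w(t))\|\le\omega .$$

*Then*

$$\max_{[0,T]}\|v-w\|^2\le e^{4LT}\Big(4LT\omega^2+2\omega\int_0^T\|\dot v-\dot w\|\,dt\Big).$$

*Proof.* Let $e=v-w$. By (3), $\langle\dot e,a-b\rangle\ge-L\|a-b\|^2\ge-2L\|e\|^2-2L\omega^2$. Hence

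$$\tfrac d{dt}\|e\|^2\ge-4L\|e\|^2-4L\omega^2-2\omega\|\dot e\| .$$

Apply Grönwall's lemma backwards from $e(T)=0$. ∎

With the trivial bound $\|\dot v-\dot w\|\le2G$, Proposition 3 only gives an error of order $\sqrt\omega$. Proposition 2 allows us to bound the integral by the error itself, which removes the square root.

**Theorem 1.** *Under Assumption 1, for almost every $x$ there exists $K=K(x)<\infty$ with the following property. For every map $u:[0,T]\to\mathbb R^d$ and every measurable $p$ with $p(t)\in\partial F(u(t))$,*

$$\sup_{t\le T}\|u(t)-\Phi_tx\|\le K\,\sup_{t\le T}\Big\|u(t)-x+\int_0^tp\Big\| . \tag{9}$$

*In particular, for every $\alpha>0$, Algorithm 1 started at $x$ satisfies*

$$\Big(\mathbb E\sup_{t\le T}\|u^\alpha(t)-\Phi_tx\|^2\Big)^{1/2}\le K\big(\alpha G+2s\sqrt{\alpha T}\big). \tag{10}$$

*Proof.* Take $x$ as in Proposition 2, and let $\omega$ be the supremum on the right of (9), which we may assume finite. Set

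$$v(t):=x-\int_0^tp,\qquad w(t):=\Psi_{T-t}v(T),\qquad D:=\max_{[0,T]}\|v-w\| .$$

Since $\|w(0)-x\|\le D$, inequalities (5) and (6) give $\|w(t)-y_t\|\le e^{LT}MD$. Thus $u(t)$ and $w(t)$ both belong to $B(y_t,r)$, where

$$r:=\omega+(1+e^{LT}M)D .$$

By (7), $\int_0^T\|\dot v-\dot w\|\le Mr$. Proposition 3, with $a=u(t)$ and $b=w(t)$, now yields $D^2\le C\omega(\omega+D)$, where $C$ depends only on $M,L,T$. Therefore $D\le(C+1)\omega$, and $r\le K\omega$ for a suitable $K$. This proves (9).

For (10), take $u=u^\alpha$ and $p=\bar g(u^\alpha)$, and consider the martingale

$$S(t):=\alpha\sum_{k<\lfloor t/\alpha\rfloor}\big(g(u_k,z_{k+1})-\bar g(u_k)\big).$$

By definition of the algorithm,

$$\|u^\alpha(t)-v(t)+S(t)\|\le\alpha G. \tag{11}$$

Doob's inequality gives $\mathbb E\sup_{t\le T}\|S(t)\|^2\le4\alpha Ts^2$, and (10) follows. ∎

The constant $K$ and the exceptional set depend only on $F$ and $T$, so (9) applies to other algorithms as well. For example, consider SGD with momentum $\beta\in[0,1)$:

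$$m_0=0,\qquad m_{k+1}=\beta m_k+(1-\beta)g(u_k,z_{k+1}),\qquad u_{k+1}=u_k-\alpha m_{k+1}.$$

The sequence $u_k-\frac{\alpha\beta}{1-\beta}m_k$ has increments $-\alpha g(u_k,z_{k+1})$. Hence (10) holds with $\alpha G/(1-\beta)$ in place of $\alpha G$.

## 4 Convergence Rate from a Random Initialisation

Theorem 1 cannot simply be averaged over $x$. For $F(u)=-|u|$, the best constant $K(x)$ is at least of order $1/|x|$, which is not integrable. We use a different argument, which starts by running SGD itself backwards. Assume $\alpha L\le1/2$, and write $N:=\lfloor T/\alpha\rfloor$ and $\kappa:=(1-\alpha L)^{-1}$, so that $\kappa^N\le e^{2LT}$.

**Proposition 4.** *The set-valued map $u\mapsto u-\alpha\partial f(u,z)$ has a single-valued, $\kappa$-Lipschitz inverse $P_z:\mathbb R^d\to\mathbb R^d$, and $\|P_zy-y\|\le\alpha G$. For any $z_1,\dots,z_N$, the map $\widehat\Psi:=P_{z_1}\circ\dots\circ P_{z_N}$ satisfies $\widehat\Psi^{-1}(u_0)=\{u_N\}$ for almost every $u_0$.*

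*Proof.* The set-valued map is the sub-differential of the $(1-\alpha L)$-strongly convex function $\frac12\|\cdot\|^2-\alpha f(\cdot,z)$, which gives the first statement. Let $\mathcal N_z$ be the null set on which $f(\cdot,z)$ is not differentiable. Lipschitz maps preserve null sets, so

$$\bigcup_{k<N}P_{z_1}\circ\dots\circ P_{z_k}(\mathcal N_{z_{k+1}})$$

is null. If $u_0$ lies outside this set, then $u_k\notin\mathcal N_{z_{k+1}}$, and thus $P_{z_{k+1}}^{-1}(u_k)=\{u_{k+1}\}$, for every $k<N$. ∎

SGD read backwards is thus a stochastic proximal point method for $-F$ (see Bianchi, 2016, for this method). From a deterministic point, it approximates the backward flow.

**Proposition 5.** *Fix $y\in\mathbb R^d$, and let $v_0=y$ and $v_{j+1}=P_{z_{N-j}}v_j$. Then*

$$\mathbb E\max_{j\le N}\|v_j-\Psi_{j\alpha}y\|\le e^{3LT}\big(\alpha G+2s\sqrt{\alpha T}\big).$$

The proof is given in Appendix B. We cannot apply this estimate at $y=u_N$, because that point depends on the samples. Instead, we integrate over $y$ and transfer the bound to the inverse maps. This requires a mild condition on the initialisation.

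**Assumption 2.** The point $u_0$ has a density $\rho$, and there is an integrable $\rho^*$ such that $\rho(x)\le\rho^*(y)$ whenever $\|x-y\|\le GT$. We write $V:=\int\rho^*\ge1$.

One may take $V\le(1+2GT)^d$ for the uniform law on $[0,1]^d$, and $V\le(1+GT/\sigma)^d$ for a Gaussian law of covariance $\sigma^2I$.

On the line, two distribution functions are at the same $L^1$ distance as their quantile functions. The next proposition is a substitute in higher dimension, in the spirit of the homotopy formula (Federer, 1969, 4.1.9).

**Proposition 6.** *Let $\Psi,\widehat\Psi:\mathbb R^d\to\mathbb R^d$ be $\Lambda$-Lipschitz maps that move points by at most $GT$. Suppose that almost every point has exactly one preimage under each map. Then, under Assumption 2,*

$$\int\|\Psi^{-1}(x)-\widehat\Psi^{-1}(x)\|\,\rho(x)\,dx\le d\,\Lambda^{d-1}\int\|\Psi y-\widehat\Psi y\|\,\rho^*(y)\,dy .$$

*Proof.* Let $H(y,\theta):=(1-\theta)\Psi y+\theta\widehat\Psi y$. Fix a coordinate $i$ and a level $c$, and let $\mathcal H_c$ be the hyperplane $\{y_i=c\}$. Let $E_c$ be the set of $x$ whose two preimages are unique and lie strictly on opposite sides of $\mathcal H_c$. We claim that

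$$E_c\subset H(\mathcal H_c\times[0,1]).$$

Let $x\in E_c$, and let $U$ be the open ball of centre $x$ and radius $GT+1$. Both maps have degree $1$ at $x$ on $U$, by affine homotopy to the identity. On $\Omega:=U\cap\{y_i<c\}$, one of them has degree $1$ by excision, and the other has degree $0$. Consequently $H(y,\theta)=x$ for some $y\in\partial\Omega$ and $\theta\in[0,1]$. Since $\|y-x\|\le GT$, this point belongs to $\mathcal H_c$, which proves the claim.

By Hadamard's inequality, the Jacobian of $H$ on $\mathcal H_c\times[0,1]$ is at most $\Lambda^{d-1}\|\Psi y-\widehat\Psi y\|$. Moreover $\rho(H(y,\theta))\le\rho^*(y)$. The area formula therefore gives

$$\int_{E_c}\rho\le\Lambda^{d-1}\int_{\mathcal H_c}\|\Psi-\widehat\Psi\|\,\rho^* .$$

Integrating over $c$ turns the left-hand side into $\int|\Psi^{-1}(x)_i-\widehat\Psi^{-1}(x)_i|\,\rho(x)\,dx$. We conclude by summing over $i$. ∎

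**Theorem 2.** *Under Assumptions 1 and 2, if $\alpha L\le1/2$, then*

$$\mathbb E\max_{k\le T/\alpha}\|u_k-\Phi_{k\alpha}u_0\|\le(d+1)\,V\,e^{(2d+3)LT}\big(\alpha G+2s\sqrt{\alpha T}\big).$$

*Proof.* Let $\eta$ be the bound of Proposition 5, and set $\Lambda:=e^{2LT}$ and $Y:=\Phi_{N\alpha}u_0$. By Propositions 2 and 4, we may apply Proposition 6 to $\Psi_{N\alpha}$ and $\widehat\Psi$, conditionally on the samples. Taking expectations gives

$$\mathbb E\|u_N-Y\|\le d\Lambda^{d-1}V\eta .$$

Now run the backward chain $(v_j)$ from $Y$. Since $u_k=P_{z_{k+1}}u_{k+1}$ and $\Phi_{k\alpha}u_0=\Psi_{(N-k)\alpha}Y$, we have

$$\|u_k-\Phi_{k\alpha}u_0\|\le\Lambda\|u_N-Y\|+\|v_{N-k}-\Psi_{(N-k)\alpha}Y\| .$$

The point $Y$ is independent of the samples, so Proposition 5 applies to the last term. The expected maximum is thus at most $(d\Lambda^dV+1)\eta$. ∎

Both orders in $\alpha$ are optimal, since they are already attained by smooth losses. By Markov's inequality, SGD deviates from the flow by a fixed amount with probability $\mathcal O(\sqrt\alpha)$. For smooth losses this probability is exponentially small in $1/\alpha$, but here the polynomial bound is attained.

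**Proposition 7.** *For $u=(a,b)\in\mathbb R^2$ and $z$ uniform on $\{-1,1\}$, let*

$$f(u,z)=\min(-a,\,-2a-b,\,-2a+b)+zb/2 .$$

*Let $u_0$ be uniform on $[-3,-2]\times[-1,1]$ and $T=5$. There is $c>0$ such that, for all small $\alpha$,*

$$\mathbb P\Big(\max_{k\le T/\alpha}\|u_k-\Phi_{k\alpha}u_0\|\ge1\Big)\ge c\sqrt\alpha .$$

*Proof.* In the region $O=\{a+|b|<0\}$, the flow has velocity $(1,0)$. Outside its closure and for $b\neq0$, the velocity is $(2,\operatorname{sign}b)$. If $b_0>0$, the flow leaves $O$ before time $3$, and has $b\ge1$ from time $4$ onwards.

Almost surely, SGD meets no tie, by the proof of Proposition 4. Until it leaves $O$, its second coordinate is the walk $b_0-\frac\alpha2\sum_{j\le k}z_j$. Suppose that $0<b_0<\sqrt\alpha$, which has probability $\sqrt\alpha/2$. By Donsker's theorem, with conditional probability bounded below, this walk stays in $(-\frac12,\frac12)$ up to time $4$ and is negative between times $1$ and $4$. SGD then leaves $O$ between these two times with $b<0$, and $b$ decreases at every later step. ∎

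The error is always at most $2GT$. For $q\ge1$, the optimal rate for its $L^q$ norm from a random initialisation is therefore $\alpha^{1/(2q)}$.

## 5 Gaussian Fluctuations of SGD Trajectories

For smooth losses, fluctuations are propagated by the linearised flow, which is computed from the Hessian. In our setting we differentiate the flow directly.

**Proposition 8.** *For almost every $x$, with $y_t=\Phi_tx$, the following hold.*

1. *For $t=T$ and for almost every $t\le T$, the map $\Psi_t$ is differentiable at $y_t$, with an invertible derivative $A_t$. Its inverse $J_t$ is the derivative of $\Phi_t$ at $x$.*
2. *The covariance $\Sigma$ is continuous at $y_t$ for almost every $t$.*

The proof is given in Appendix B.

**Theorem 3.** *Under Assumption 1, for almost every $x$, Algorithm 1 started at $x$ satisfies, in law as $\alpha\to0$,*

$$\frac{u^\alpha(T)-\Phi_Tx}{\sqrt\alpha}\longrightarrow\mathcal N\Big(0,\ \int_0^T(J_TJ_t^{-1})\,\Sigma(\Phi_tx)\,(J_TJ_t^{-1})^\top dt\Big).$$

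*Proof.* Take $x$ as in Propositions 2 and 8. We keep the notations $v$ and $S$ of (11), and set $\omega:=\alpha G+\sup_{t\le T}\|S(t)\|$. By (9), $\sup_t\|u^\alpha(t)-y_t\|\le K\omega$. Below, constants $C$ depend only on $M,K,L,T$.

*Step 1: the noise.* The increments of $S/\sqrt\alpha$ are bounded by $2G\sqrt\alpha$. The sum of their conditional covariances up to time $t$ is $\int_0^t\Sigma(u^\alpha(\tau))\,d\tau+\mathcal O(\alpha)$. By Proposition 8 and dominated convergence, it tends in probability to $\int_0^t\Sigma(y_\tau)\,d\tau$. Thus $S/\sqrt\alpha$ converges in law to a continuous centred Gaussian process $W$ with independent increments and this covariance.

*Step 2: moving the noise to finitely many times.* Fix a partition $\mathcal P$, written $0=t_0<\dots<t_n=T$, such that every $A_{t_i}$ exists. Set $S_i:=S(t_i)$ and

$$\omega_{\mathcal P}:=\alpha G+\max_i\sup_{t\in[t_{i-1},t_i]}\|S(t)-S_{i-1}\|\le2\omega .$$

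Define a continuous curve $w$ backwards from $w(T)=v(T)$ by

$$w(t)-S_{i-1}=\Psi_{t_i-t}\big(w(t_i)-S_{i-1}\big),\qquad t\in[t_{i-1},t_i],$$

and let $D:=\max\|v-w\|$. By (11), Proposition 3 applies with $a=u^\alpha(t)$, $b=w(t)-S_{i-1}$ and the tolerance $\omega_{\mathcal P}$. These two points lie within $K\omega+D+\omega_{\mathcal P}$ of $y_t$. By (7), we obtain $D^2\le C\omega_{\mathcal P}(\omega+D)$, and hence

$$D\le C\sqrt{\omega_{\mathcal P}\,\omega}. \tag{12}$$

*Step 3: linearisation.* The semigroup property gives

$$\Psi_{t_i}\big(w(t_i)-S_{i-1}\big)=\Psi_{t_{i-1}}\big(w(t_{i-1})-S_{i-1}\big).$$

The two arguments are within $C\omega$ of $y_{t_i}$ and $y_{t_{i-1}}$ respectively. Set $h_i:=A_{t_i}(w(t_i)-S_i-y_{t_i})$. Expanding both sides to first order, we find, as $\omega\to0$,

$$h_i=h_{i-1}-A_{t_i}(S_i-S_{i-1})+o(\omega).$$

Here $\|h_0\|\le D$, and $h_n=A_T(u^\alpha(T)-y_T)+\mathcal O(\alpha)$ by (11). Summing over $i$ and using (12),

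$$\Big\|A_T\big(u^\alpha(T)-y_T\big)+\sum_iA_{t_i}(S_i-S_{i-1})\Big\|\le C\sqrt{\omega_{\mathcal P}\,\omega}+o(\omega)+\mathcal O(\alpha). \tag{13}$$

The term $o(\omega)$ is bounded by a deterministic function of $\omega$, which may depend on $\mathcal P$.

*Step 4: refining the partition.* The function $t\mapsto A_t$ is measurable and bounded by $e^{LT}$. There are admissible partitions, with mesh tending to $0$, whose step functions $\sum_iA_{t_i}\mathbf 1_{(t_{i-1},t_i]}$ converge to it in $L^1$. Indeed, it suffices to shift a regular grid at random and to use the continuity of translations in $L^1$.

Divide (13) by $\sqrt\alpha$. For fixed $\mathcal P$, Step 1 shows that the last two terms vanish in probability, and that the sum converges in law to $\sum_iA_{t_i}(W(t_i)-W(t_{i-1}))$. Along our partitions, these Gaussian laws converge to $\mathcal N(0,\int_0^TA_t\Sigma(y_t)A_t^\top dt)$. Since $W$ is continuous, for every $\varepsilon>0$ we also have

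$$\limsup_{\alpha\to0}\ \mathbb P(\omega_{\mathcal P}\,\omega>\varepsilon\alpha)\longrightarrow0\quad\text{as the mesh tends to }0 .$$

Hence $A_T(u^\alpha(T)-y_T)/\sqrt\alpha$ converges to this Gaussian law. Multiplying by $J_T$ concludes the proof. ∎

The order $\sqrt\alpha$ is thus exact whenever $\int_0^T\Sigma(y_t)\,dt\ne0$. To see the effect of a change of matching, take $f(u,z)=\min(-u,-2u)+zu$, with $z$ uniform on $\{-1,1\}$ and $-T<x<0$. The derivative $J_t$ jumps from $1$ to $2$ at time $|x|$, so the limiting variance is $T+3|x|$. The Hessian vanishes almost everywhere, and using it would wrongly predict the variance $T$.

## 6 Dependence on the Dimension

The constant of Theorem 2 is exponential in $d$, while for losses with $L$-Lipschitz gradients there is no explicit dependence on $d$. This difference is unavoidable. A semi-concave loss can stretch each coordinate in turn, and pass the amplified error to the next one.

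**Theorem 4.** *For every large enough $d$, there is a loss satisfying Assumption 1 with $L=1/(2d)$, $G\le d^{41}$ and $s=1$, for which the following holds. If $T=2d$ and $u_0$ is uniform on $[0,1]^d$, then*

$$\forall\alpha\in[d^{-d},d^{-8}],\qquad\mathbb P\Big(\max_{k\le T/\alpha}\|u_k-\Phi_{k\alpha}u_0\|\ge\tfrac12\Big)\ge\tfrac13 .$$

The construction is given in Appendix B. Conversely, for all losses with these parameters, Theorem 2 shows that the expected error tends to $0$ with $d$ as soon as $\alpha\le d^{-90d}$. The worst-case threshold is therefore $d^{-\Theta(d)}$.

## 7 Conclusion and Outlook

On matching losses, SGD follows the gradient flow at the same rate in the step as on smooth losses, both from almost every initial point and in expectation, and its fluctuations are Gaussian. Non-smoothness has two costs, which we have determined: macroscopic deviations can have probability of order $\sqrt\alpha$, and the constants can be exponential in the dimension.

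The loss of Theorem 4 is a worst-case construction. It would be useful to know whether specific losses, such as $k$-means on random data, admit polynomial constants. Our results also concern a finite horizon, and estimates uniform in time would require information on the critical points. Finally, ReLU activations create both convex and concave kinks, so that the backward flow on which we rely is no longer available.

## A Table of Notations

| Symbol | Explanation |
|---|---|
| $f$, $F$ | sample loss and population loss |
| $G$, $L$ | Lipschitz and semi-concavity constants |
| $\partial F(E)$ | union of the super-differentials $\partial F(u)$ for $u\in E$ |
| $g$, $\bar g$, $\Sigma$ | sample super-gradient, its mean and its covariance |
| $\alpha$, $T$, $s$ | step, horizon and noise level |
| $u_k$, $u^\alpha(t)$ | SGD iterates and their piecewise constant interpolation |
| $\Phi_t$, $\Psi_t$ | forward flow (defined almost everywhere) and backward flow |
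| $J_t$, $A_t$ | derivatives of $\Phi_t$ at $x$ and of $\Psi_t$ at $\Phi_tx$ |
| $P_z$ | inverse of the SGD step with sample $z$ |

## B Postponed Proofs

### Proof of Proposition 5

Let $(\bar v_j)$ be the backward chain for $F$, defined by $\bar v_0=y$ and $\bar v_{j+1}=\bar v_j+\alpha p_{j+1}$ with $p_{j+1}\in\partial F(\bar v_{j+1})$. It exists by Proposition 4 applied to $F$. Choose any $p_0\in\partial F(y)$.

*Discretisation error.* We follow the method of Nochetto et al. (2000). Set

$$e_j:=F(\bar v_{j+1})-F(\bar v_j)-\alpha\|p_{j+1}\|^2+\tfrac L2\alpha^2\|p_{j+1}\|^2 .$$

Applying (2) at $\bar v_{j+1}$ and at $\bar v_j$ gives

$$0\le e_j\le\tfrac\alpha2\big(\|p_j\|^2-\|p_{j+1}\|^2\big)+L\alpha^2G^2,\qquad\text{so}\qquad\sum_{j<N}e_j\le\alpha G^2\big(\tfrac12+LT\big).$$

For $t=(j+1-\theta)\alpha$ with $\theta\in[0,1]$, let $\bar v(t):=\bar v_{j+1}-\theta\alpha p_{j+1}$ and $w(t):=\Psi_ty$. By (2) at $\bar v_{j+1}$ and at $w(t)$, for almost every $t$,

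$$\tfrac12\tfrac d{dt}\|\bar v-w\|^2\le F(\bar v_{j+1})-F(\bar v)-\theta\alpha\|p_{j+1}\|^2+\tfrac L2\|\bar v_{j+1}-w\|^2+\tfrac L2\|\bar v-w\|^2 .$$

By semi-concavity on the segment $[\bar v_j,\bar v_{j+1}]$, the first three terms sum to at most $\theta e_j$. Hence

$$\tfrac d{dt}\|\bar v-w\|^2\le3L\|\bar v-w\|^2+2\theta e_j+2L\alpha^2G^2 .$$

On $[0,N\alpha]$, Grönwall's lemma gives $\|\bar v-w\|^2\le e^{3LT}\alpha^2G^2(\frac12+3LT)\le e^{6LT}\alpha^2G^2$.

*Decomposition of super-gradients.* We claim that every $p\in\partial F(v)$ is the mean of a random vector $q(z)$ that belongs almost surely to $\partial f(v,z)$ and has variance at most $s^2$. The set of $p$ with this property is convex. It therefore suffices to consider $p=\lim\nabla F(w_n)$, where $w_n\to v$ are points of differentiability. Since $\nabla F(w_n)=\bar g(w_n)$, we may take for $q$ a weak cluster point of $g(w_n,\cdot)$ in $L^2(\zeta)$. Indeed, (2) passes to the limit almost surely on a countable dense set of test points, and the variance is weakly lower semi-continuous.

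*Sampling error.* Decompose $p_{j+1}$ in this way as the mean of $q_{j+1}$, and let $\xi_j:=q_{j+1}(z_{N-j})-p_{j+1}$. Then $\bar v_{j+1}=P_{z_{N-j}}(\bar v_j-\alpha\xi_j)$, so that

$$\|v_{j+1}-\bar v_{j+1}\|\le\kappa\,\|v_j-\bar v_j+\alpha\xi_j\| .$$

The vector $\xi_j$ is centred and independent of the samples used in earlier backward steps. Thus

$$X_j:=\kappa^{-2j}\|v_j-\bar v_j\|^2+(N-j)\alpha^2s^2$$

is a non-negative supermartingale, with $X_0\le\alpha Ts^2$. Integrating the maximal inequality $\mathbb P(\max_jX_j\ge\lambda^2)\le\min(1,X_0/\lambda^2)$ over $\lambda>0$ gives

$$\mathbb E\max_{j\le N}\|v_j-\bar v_j\|\le2e^{2LT}s\sqrt{\alpha T}.$$

Adding the two errors concludes the proof. ∎

### Proof of Proposition 8

Fix $t\le T$. Let $\phi_i^+(x)$ and $\phi_i^-(x)$ be the largest and smallest $i$-th coordinates of the points of $\Psi_t^{-1}(x)$. By (5) and (6), at almost every $x$ these two functions agree and are pointwise Lipschitz. By Stepanov's theorem, they are differentiable almost everywhere. At such a point of agreement their gradients coincide, since $\phi_i^+\ge\phi_i^-$. For almost every $x$, we thus have a matrix $J_t$ such that

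$$y-y_t=J_th+o(\|h\|),\quad\text{uniformly over }y\in\Psi_t^{-1}(x+h).$$

Since $\|h\|\le e^{LT}\|y-y_t\|$, the matrix $J_t$ is invertible. Taking $h=\Psi_ty-x$ shows that $\Psi_t$ has derivative $J_t^{-1}$ at $y_t$. The set of $(t,y)$ at which $\Psi_t$ has an invertible derivative is Borel, so Fubini's theorem proves the first item.

Let $\mathcal N$ be the null set on which $F$ is not differentiable. For each $t$, the set $\Psi_t(\mathcal N)$ is null. By Fubini's theorem, for almost every $x$ we have $y_t\notin\mathcal N$ for almost every $t$.

It remains to show that $\Sigma$ is continuous at every $y\notin\mathcal N$. For each basis vector $e$, the sum of the directional derivatives of $f(\cdot,z)$ at $y$ along $e$ and $-e$ is non-positive. Its mean is zero by dominated convergence, so it vanishes almost surely. Hence $\partial f(y,z)$ is almost surely a singleton, and $g(\cdot,z)$ is then continuous at $y$. Dominated convergence gives the continuity of $\Sigma$. ∎

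### Proof of Theorem 4

All asymptotic notations refer to $d\to\infty$, uniformly in $\alpha\le d^{-8}$.

*The loss.* Write $u=(\tau,x^1,\dots,x^n)$ with $n=d-1$, and set $\Gamma:=d^{40}$ and $\gamma:=d^{-3}$. Fix a smooth $b\ge0$, supported in $[\frac14,\frac34]$, with integral $1$. Define

$$h_{2j-1}(x):=\tfrac92(\log d)\,(x^j)^2\quad(1\le j\le n),\qquad h_{2j}(x):=\gamma\cos(x^j+x^{j+1})\quad(1\le j<n).$$

On the box $Q:=[-1,3d\,\Gamma]\times[-4d^9,4d^9]^n$, let

$$F(\tau,x):=-\Gamma\tau-\sum_{l=1}^{2n-1}b(\tau/\Gamma-l+1)\,h_l(x).$$

At most one term of the sum is non-zero at each point. On $Q$, the second derivatives involving $\tau$ are $\mathcal O(d^{-30})$, and the Hessian in $x$ is bounded above by $\mathcal O(\gamma)I$. Thus $F$ is $\frac1{2d}$-semi-concave and $\mathcal O(\Gamma)$-Lipschitz on $Q$. Extend it to $\mathbb R^d$ by Proposition 9 below. Set $f(u,z):=F(u)+zx^1$, with $z$ uniform on $\{-1,1\}$, and use a fixed selection of $\partial F$ in $g$. Assumption 1 then holds with the announced constants.

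*A single run.* Call *phase $l$* the set of steps $k$ with $k\alpha\in[l-1,l)$. As long as the run stays in $Q$, we have $\tau_k/\Gamma=k\alpha+\mathcal O(d^{-40})$. Hence only $h_l$ acts during phase $l$. Its weights $b_k:=b(\tau_k/\Gamma-l+1)$ satisfy, over that phase,

$$\sum_k\alpha b_k=1+\mathcal O(d^{-8}),\qquad\prod_k(1+9\alpha b_k\log d)=(1+o(1))\,d^9 .$$

Apart from the noise, each $x^j$ is multiplied once by this factor, and otherwise moves by $\mathcal O(\gamma)$. The noise moves $x^1$ by $\alpha$ per step. By induction, $|x^j_k|\le3d^9+3d$, and the run stays in the interior of $Q$.

*Two runs.* Let $(u_k')$ have the same initial point and the same samples as $(u_k)$, except that $z_1'=-z_1$. Set $\delta_k:=u_k-u_k'$, and denote its $x^j$-coordinate by $\delta_k^j$. Then $\|\delta_1\|=|\delta_1^1|=2\alpha$. For $k\ge1$ in phase $l$, the noise cancels and

$$\delta_{k+1}=\delta_k+\alpha b_k\big(0,\nabla h_l(x_k)-\nabla h_l(x_k')\big)+\mathcal O(\alpha d^{-30}\|\delta_k\|). \tag{14}$$

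Before phase $2j$, the coordinate $x^{j+1}$ has neither moved nor influenced either run. At the start of that phase, it is therefore uniform on $[0,1]$ and independent of $(x^j,x'^j)$. Let $\mu_j$ be the value of $\frac12(x^j+x'^j)+x^{j+1}$ at that time. With probability $1-\mathcal O(1/d)$, both of the following hold:

- $|\cos\mu_j|\ge d^{-2}$ for every $j<n$, by a union bound;
- the partial sums of the noise $\alpha z_k$ over phase $2$ are at most $\gamma$ in absolute value, by Doob's inequality.

We work on this event, and suppose for contradiction that $\|\delta_k\|<1$ throughout. For a given phase, write $\delta$ and $\tilde\delta$ for the initial and final differences, where phase $1$ is started at $k=1$.

*Odd phases.* Suppose that $|\delta^j|\ge d^{-6}\|\delta\|$ at the start of phase $2j-1$, which is true for $j=1$. By (14), $\|\delta_k\|\le2d^9\|\delta\|$ during the phase. Moreover, $\tilde\delta$ is obtained by multiplying the coordinate $\delta^j$ by $(1+o(1))d^9$, up to an error $\mathcal O(d^{-30}d^{18}\|\delta\|)$. Therefore

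$$\|\tilde\delta\|\ge\tfrac12d^3\|\delta\|,\qquad|\tilde\delta^j|\ge\tfrac12\|\tilde\delta\| .$$

*Even phases.* At the start of phase $2j$, we thus have $|\delta^j|\ge\frac12\|\delta\|$ and $\delta^{j+1}=0$. By (14), $\|\delta_k-\delta\|=\mathcal O(\gamma\|\delta\|)$ during the phase. Let $\sigma_k:=x_k^j+x_k^{j+1}$, and define $\sigma_k'$ likewise. Then

$$\sin\sigma_k-\sin\sigma_k'=2\cos\big(\mu_j+\mathcal O(\gamma)\big)\,\sin\big((1+\mathcal O(\gamma))\,\delta^j/2\big).$$

These differences have a constant sign, and their absolute values are at least $cd^{-2}\|\delta\|$ for an absolute constant $c>0$. Summing the $x^{j+1}$-coordinate of (14) gives

$$|\tilde\delta^{j+1}|\ge\big(\tfrac c2d^{-5}-\mathcal O(d^{-30})\big)\|\delta\|\ge d^{-6}\|\tilde\delta\|,\qquad\|\tilde\delta\|\ge\tfrac12\|\delta\| .$$

This is the hypothesis of the next odd phase.

*Conclusion.* After the last phase, the difference has norm at least $2\alpha(d^3/4)^{d-1}$. This exceeds $1$ when $\alpha\ge d^{-d}$, which is a contradiction. With probability $1-\mathcal O(1/d)$, the two runs therefore reach distance $1$, and one of them is then at distance at least $\frac12$ from the flow. They have the same law conditionally on $u_0$, so each does so with probability at least $\frac12-\mathcal O(1/d)$. ∎

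## C Background on Non-Smooth Analysis and Probability

**Semi-concave functions** (Cannarsa and Sinestrari, 2004). The super-differential has a closed graph and non-empty compact convex values. It is the convex hull of the limits of nearby gradients, and is a singleton exactly at the points of differentiability. The operator $L\,\mathrm{Id}-\partial F$ is maximal monotone, so $\dot v\in\partial F(v)$ has a global solution from every point (Brezis, 1973, Chapter III).

**Differentiation** (Federer, 1969, 2.9 and 3.1.9). For a locally finite Borel measure $m$, the ratio $m(B(x,r))/r^d$ has a finite limit as $r\to0$, for Lebesgue-almost every $x$. Stepanov's theorem states that a function $\phi$ is differentiable at almost every point $x$ where it is pointwise Lipschitz, meaning that $\limsup_{h\to0}|\phi(x+h)-\phi(x)|/\|h\|<\infty$.

**Area formula** (Federer, 1969, 3.2.5). For a Lipschitz map $H$ from a Borel set $E\subset\mathbb R^d$ to $\mathbb R^d$ and a Borel $\rho\ge0$, we have $\int_{H(E)}\rho\le\int_E(\rho\circ H)\,|\det DH|$.

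**Degree** (Deimling, 1985, Chapter 1). The degree of a continuous map at $x$ on a bounded open set is defined when no boundary point is mapped to $x$. It is invariant under homotopies that preserve this condition, and under restriction to an open subset containing all preimages of $x$. It is $0$ if there is no preimage, and $1$ for the identity if $x$ belongs to the set.

**Martingale central limit theorem** (Ethier and Kurtz, 1986, Theorem 7.1.4). Consider martingales started at $0$, with jumps at the times $k\alpha$ that are bounded by a constant tending to $0$ with $\alpha$. Suppose that, for each $t$, the sum of the conditional covariances up to time $t$ converges in probability to a continuous deterministic function $C(t)$. Then the martingales converge in law to the continuous centred Gaussian process with independent increments and covariance $C(t)$.

## D Suitable Neural Networks

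For neural networks, the constants $G$ and $L$ are usually finite only on bounded sets. The following extension reduces this situation to Assumption 1.

**Proposition 9.** *Let $Q$ be a compact convex set of diameter $R$, and let $h:Q\to\mathbb R$ be continuous. Suppose that at each $v\in Q$ there is a vector $p(v)$, of norm at most $G$, that satisfies (2) on $Q$. Then $h$ has an $L$-semi-concave and $(G+LR)$-Lipschitz extension to $\mathbb R^d$.*

*Proof.* Let $\mathsf H(w)$ equal $\frac12\|w\|^2$ if $\|w\|\le R$, and $R\|w\|-\frac12R^2$ otherwise. For a countable dense subset $Q_0\subset Q$, set

$$\tilde h(u):=\inf_{v\in Q_0}\big[h(v)+\langle p(v),u-v\rangle+L\,\mathsf H(u-v)\big].$$

Each function in the infimum is $(G+LR)$-Lipschitz and has an $L$-Lipschitz gradient. On $Q$, we have $\tilde h\ge h$ by (2), and $\tilde h\le h$ by letting $v\to u$. ∎

Now consider (1) with $z$ and $\pi$ in compact sets. Suppose that $\ell\ge0$, and that $\ell$, $\nabla_u\ell$ and $\nabla_u^2\ell$ are continuous. This covers the losses of Section 1.1 with squared Euclidean costs, bounded data, and networks of any depth with $\mathcal C^2$ activations such as tanh, softplus or GELU. Let $g(u,z)$ be the gradient of a measurably chosen optimal branch.

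**Proposition 10.** *For these losses, Theorem 3 holds as stated. For almost every $x$, the error of (10), truncated at $1$, is $\mathcal O(\sqrt\alpha)$ in $L^2$. If $u_0$ has a bounded density with bounded support, the error of Theorem 2, truncated at $1$, is $\mathcal O(\sqrt\alpha)$ in expectation. Both rates are $\mathcal O(\alpha)$ for full-batch gradient descent.*

*Proof.* Let $u$ solve (4). Applying (2) locally, with time increments of both signs, gives $(F\circ u)'=-\|\dot u\|^2$ almost everywhere. Hence $\|u(t)-u(0)\|^2\le T\,F(u(0))$. All solutions starting in a given bounded set therefore stay in some ball $B(0,R)$.

Extend each $f(\cdot,z)$ from $B(0,R+1)$ by Proposition 9, with $p=g(\cdot,z)$. The extension is measurable in $z$. Keep $g$ in the interior of this ball, and use the super-gradient of least norm elsewhere. The modified problem satisfies Assumption 1, with $s=0$ in the full-batch case, and it has the same flow trajectories from the given set.

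The two SGD runs agree up to and including their first exit from the interior of $B(0,R+1)$, at which time the error is at least $1$. Their truncated errors are thus equal, and Theorems 1 and 2 give the rates. By (10), the probability of an exit tends to $0$, so Theorem 3 also transfers. ∎
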